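# WALRAS ALLOCATIONS AND THE STRICT CORE AS LIMITS OF VOLUNTARY SALES FOR MONEY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trading out of equilibrium shifts wealth among agents, so its outcome is not expected to be Walrasian. We show that it always can be, in the exchange model of Deride, Jofré and Rockafellar. Preferences there are smooth and strongly convex, money is essential to everyone, and other goods may be held in zero amounts. Every Walras allocation is the limit of a sequence of two-party sales, each of one good for money and each raising the utility of both parties. So is every allocation in the strict core, and the rest of the core can be approximated by such limits. In some economies no equilibrium outside the strict core can be reached.

One number per agent is enough to steer the trading. It is a weight fixing the price premium that the agent asks. Every strict core allocation is the outcome for some constant weights, under any prearranged calendar of meetings that brings all agents and goods together at bounded intervals. The meetings can be private and pairwise, except that a good inessential to someone must be traded with everyone present. When all goods are essential, suitable weights also lead to the chosen allocation under random pairwise matching, in probability as the lots become small.

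## 1 Introduction

A Walras equilibrium tells each agent what it ought to end up holding. It doesn't tell the agents how to get there. Suppose that they can only sell each other one good at a time for money, that a sale can't be revoked, and that nobody accepts a sale without gaining from it on the spot. Is the Walras allocation still within their reach? Which other allocations are?

Starr [19] and Ostroy [15] studied how the Walrasian net trades might be executed by pairs of agents, but without asking that every step benefit both. Rockafellar [17] added that requirement for barters at the Walrasian prices and left open whether the exchange could be completed. Feldman [9] and Eckalbar [8] kept mutual benefit and gave up the Walrasian destination, aiming only at some Pareto optimum.

Our starting point is the work of Deride, Jofré and Rockafellar [7] in that last direction. Their agents derive price thresholds from marginal utility, add or subtract a premium, and trade when an ask meets a bid. If all goods are essential, the holdings converge to an equilibrium as the premiums shrink. Which equilibrium emerges is left undetermined. The authors see no reason for it to be Walrasian, and they count this against the Walras model. Riane and David [16] likewise find, in a one-good market, that bargaining can end away from the Walrasian price.

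We prove that direct selling can always reach a Walras allocation, and that the reason lies in the core.

- Under the utility assumptions of [7], *without* requiring all goods to be essential, every Walras allocation is a limit of sales obeying the price and quantity rule of [7] (Theorem 4). The same holds for every allocation in the strict core, meaning a core allocation whose utility levels no proper coalition can match on its own.
- The premiums, which serve in [7] to secure convergence, can do the selecting. Give each agent a constant weight that scales its premium. For any regular calendar of meetings, as defined in Section 2, the resulting outcomes include the whole strict core and come arbitrarily close to every core allocation (Theorem 3).
- Nothing larger than the strict core can be promised in general. Example 1 gives economies where it is exactly the set of equilibria reachable by mutually beneficial sales.

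Theorem 3 is a second welfare theorem in which lump-sum transfers are replaced by differences in how hard agents bargain.

The closest precedents are multilateral. Champsaur [5] and Cornet [6] showed that a planner who divides the social surplus in well-chosen shares can reach any Pareto optimum preferred to the starting point. Schecter [18] studied accessibility along curves of joint trade, and Bottazzi [3] obtained it by adjusting the agents' selling rates in a process with common prices. Such processes move all goods among all agents at once, and Example 1 shows that their conclusion fails for sales of single goods. For bilateral barter with equal division of gains, Cassese and Pin [4] relate the limit points to the weights of a trading network. Assadi, Khanna, Li and Vohra [1] show that every Walrasian equilibrium of an assignment market is reachable in a double auction, but through offers that can be revised. We know of no earlier theorem reaching all Walras allocations, or the strict core, by irrevocable and mutually beneficial sales of single goods.

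Searching over one weight per agent with a fixed point theorem is an idea of Negishi [14], and the weights play a similar part in [5]. The new ingredient is the boundary estimate in Theorem 2. A group of agents with much lower weights than all the others first exhausts its internal gains from trade, and afterward concedes nearly all further gains to the outsiders. It therefore ends with about what it could have had alone, which is the quantity that the core controls. The picture was suggested by Weber's theorem [20] that the core lies in the convex hull of the marginal contribution vectors.

Section 2 sets out the model and the trading rule. Section 3 shows that the outcome is well defined and depends continuously on the weights. Section 4 has the main results. Section 5 treats random meetings, and weights that adapt without a target. Section 6 gives two examples.

## 2 Price thresholds and weighted premiums

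There are goods $j=0,1,\dots,n$, with $n\ge1$ and good $0$ being money, and agents $i\in N=\{1,\dots,m\}$, with $m\ge2$. Agent $i$ has a set $J_i$ of *essential* goods, which includes money, and admissible holdings
$$X_i=\{x_i\in\mathbb R^{n+1}_+\mid x_{ij}>0\text{ for }j\in J_i\}.$$
The initial holdings are $x_i^0\in X_i$, and the total supply $s=\sum_i x_i^0$ is positive in every good. A good is *universal* if it is essential to every agent. The following assumptions, from [7], are in force throughout.

**Utility assumptions.** *The function $u_i$ is concave and twice continuously differentiable on $X_i$, its derivatives extending continuously to the boundary points in $X_i$. The gradient has positive components, and the hessian is negative-definite on the subspace orthogonal to the gradient. For each $x_i\in X_i$, the set $\{y\in X_i\mid u_i(y)\ge u_i(x_i)\}$ is closed in $\mathbb R^{n+1}$.*

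The *price threshold* of agent $i$ for a good $j\ne0$ is
$$p_{ij}(x_i)=\frac{\partial u_i}{\partial x_{ij}}(x_i)\Big/\frac{\partial u_i}{\partial x_{i0}}(x_i).$$
Replacing $u_i$ by $-e^{-u_i}$ changes neither preferences nor thresholds, and it makes the hessian negative-definite. We assume this has been done.

The sets $Y_i=\{x_i\in X_i\mid u_i(x_i)\ge u_i(x_i^0),\ x_i\le s\}$ are compact and convex. A *state* is an array $x=(x_1,\dots,x_m)$ with $x_i\in Y_i$ and $\sum_i x_i=s$. Fix $\varepsilon_0>0$ smaller than every essential coordinate of every point of every $Y_i$. Let $K_i\subset X_i$ be the compact convex set of nonnegative vectors within distance $\varepsilon_0$ of $Y_i$. There are positive constants such that, on $K_i$,
$$a\le\frac{\partial u_i}{\partial x_{ij}}\le b,\qquad -\beta I\preceq\nabla^2u_i\preceq-\alpha I,\qquad p_{ij}\le\Pi,\tag{2.1}$$
and each $p_{ij}$ is Lipschitz with constant $\Lambda$.

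**Equilibria and the core.** A state $x$ is an *equilibrium*, with prices $\bar p_j=\max_k p_{kj}(x_k)$, if $p_{ij}(x_i)=\bar p_j$ whenever $x_{ij}>0$. This is the equilibrium of prices and holdings of [7]. A state $x^*$ is a *Walras allocation* if, for some $p$, each $x_i^*$ maximizes $u_i$ over $X_i$ subject to $(1,p)\cdot x_i\le(1,p)\cdot x_i^0$.

A coalition is a nonempty set $T\subset N$. It can *secure* the levels $v_i$, $i\in T$, if there are $y_i\in X_i$ with $\sum_Ty_i=\sum_Tx_i^0$ and $u_i(y_i)\ge v_i$. A state $x^*$ is in the *core* if no coalition can secure levels strictly above $u_i(x_i^*)$ for all its members. It is in the *strict core* if, in addition, no coalition $T\ne N$ can secure the levels $u_i(x_i^*)$ themselves.

**Sales.** In a *sale*, agent $i$ passes an amount $q>0$ of a good $j\neq0$ to agent $k$ and receives the money amount $\pi q$. The sale is *beneficial* if it strictly raises both utilities. It is *full* if $p_{ij}(x_i)<\pi<p_{kj}(x_k)$ and $q$ is the smaller of the amounts that seller and buyer would each find optimal at the price $\pi$. Full sales are beneficial. They are the trades specified by (3.2)–(3.3) of [7], for suitable positive premiums.

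**The trading rule.** Each agent has a weight $w_i>0$ and asks a premium of $w_i|q|$ per unit for trading a quantity $q$. A *meeting* consists of a good $j\ne0$ and a set $A$ of at least two agents. At a price $\pi$, agent $i\in A$ offers to buy the signed amount
$$q_i(\pi)=\max\Big\{-x_{ij},\ \frac{p_{ij}(x_i)-\pi}{w_i}\Big\}.\tag{2.2}$$
The meeting's price solves $\sum_Aq_i(\pi)=0$. Each $i\in A$ then receives $q_i=q_i(\pi)$ of the good and pays $\pi q_i$. Apart from the payments, this is a weighted gradient step like that of Heal [10].

Call $i$ *rationed* if the first entry in (2.2) is strictly the larger, and *free* otherwise. A rationed agent leaves with none of the good. When two free agents $i$ and $k$ meet, the rule reads
$$q_k=-q_i=\frac{p_{kj}-p_{ij}}{w_i+w_k},\qquad\pi=\frac{w_kp_{ij}+w_ip_{kj}}{w_i+w_k}.\tag{2.3}$$
The gap between the thresholds is thus divided in proportion to the weights. An agent with a high weight trades slowly and on good terms.

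A *calendar* is an infinite sequence of meetings. It is *regular* if it has the following two properties.

- **(R1)** It divides into consecutive *rounds* of at most $L$ meetings. In each round, for each good $j\neq0$, every two agents attend some meeting for $j$ together.
- **(R2)** A meeting for a good that is not universal has $A=N$.

If all goods are essential, (R2) asks nothing, and all meetings can be pairwise. Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the economy and $L$, *never on the weights*.

**Lemma 1** (execution of a meeting). *There is $W\ge1$, depending only on the economy, such that the following holds when all weights are at least $W$. A meeting that obeys (R2), held at a state $x$, has a unique price $\pi\in(0,\Pi]$. It produces a state $x'$ that depends continuously on $(x,w)$. Nobody is rationed in a universal good. For $i\in A$, the number $g_i=(p_{ij}(x_i)-\pi)q_i$ satisfies*
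$$|q_i|\le\Pi/w_i,\qquad w_iq_i^2\le g_i,\qquad\tfrac a2\,g_i\le u_i(x_i')-u_i(x_i)\le b\,g_i.\tag{2.4}$$
*The passage from $x$ to $x'$ can be carried out by finitely many full sales.*

**Proof.** Put $\Gamma=\Lambda(1+\Pi)$ and take $W\ge1$ larger than $2\Gamma$, $\Pi(1+\Pi)/\varepsilon_0$ and $2\beta(1+\Pi^2)/a$.

The function $\sum_Aq_i(\pi)$ is continuous and nonincreasing. It is $\ge0$ at the lowest threshold in $A$ and $\le0$ at the highest. By (R2) we have $\sum_Ax_{ij}>0$, so at any zero some agent has $x_{ij}+q_i>0$, and the function is strictly decreasing nearby. The zero is therefore unique. Being bounded, it is continuous in $(x,w)$.

Since $q_i$ lies between $0$ and $(p_{ij}-\pi)/w_i$, the first two inequalities in (2.4) hold. Hence $|x_i'-x_i|\le(1+\Pi)|q_i|<\varepsilon_0$. This keeps the segment $[x_i,x_i']$ in $K_i$ and rules out rationing in a universal good.

The function $\theta(t)=u_i(x_i+t(x_i'-x_i))$ has $\theta'(0)\in[ag_i,bg_i]$ and
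$$0\ge\theta''(t)\ge-\beta(1+\Pi^2)q_i^2\ge-\tfrac a2g_i\qquad(0\le t\le1).$$
This gives the rest of (2.4) and shows that utility rises along the whole segment when $q_i\neq0$. Matching sellers with buyers in any order thus executes the meeting by finitely many beneficial sales at the price $\pi$, all leading to states.

It remains to replace one such sale, of $q$ from $i$ to $k$, by full sales. For $t\in[0,q]$, let $i$ first sell $t$ at a price $\pi_1\in[0,\Pi]$ and then $q-t$ at a price $\pi_2\in[0,\Pi]$. The holdings stay in $K_i$ and $K_k$. The seller's threshold opened the meeting at least $W|q_i|$ below $\pi$ and has moved by at most $2\Gamma|q_i|$, so it stays below $\pi$. Likewise the buyer's stays above $\pi$.

Choose $\pi_1$ equal to the seller's threshold after the first sale, and $\pi_2$ equal to the buyer's threshold after the second. Each choice is the fixed point of a contraction on $[0,\Pi]$, because $\Lambda q<1/2$. The two prices are therefore continuous in $t$, and $\pi_1<\pi<\pi_2$. The total payment $t\pi_1+(q-t)\pi_2$ is above $\pi q$ at $t=0$ and below it at $t=q$, so it equals $\pi q$ for some $t\in(0,q)$.

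For that $t$, the first sale is optimal for the seller while the buyer would take more. The second is optimal for the buyer while the seller would supply at least as much. Both sales are full. ∎

## 3 Settling at an equilibrium

We measure disequilibrium within a coalition by the money that its members could release without loss of utility. This is Allais's distributable surplus; see [12]. For a state $x$, let
$$D_T(x)=\max\Big\{\sum_{i\in T}(x_{i0}-y_{i0})\ \Big|\ y_i\in X_i,\ u_i(y_i)\ge u_i(x_i),\ \sum_{i\in T}(y_{ij}-x_{ij})=0\text{ for }j\ne0\Big\}.$$
The choice $y=x$ gives the value $0$, and any choice with nonnegative value has $y_i\in Y_i$. So the maximum is attained, say at $\hat y$, and lies in $[0,s_0]$. Put $\hat p_j=\max_{i\in T}p_{ij}(\hat y_i)$.

We have $u_i(\hat y_i)=u_i(x_i)$, since otherwise more money could be released. Also $p_{ij}(\hat y_i)=\hat p_j$ whenever $\hat y_{ij}>0$, since otherwise a small beneficial sale would produce a maximizer with a slack utility constraint. With $\lambda_i=\partial u_i(\hat y_i)/\partial x_{i0}\in[a,b]$, these facts and (2.1) give, for all $y_i\in K_i$,
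$$\lambda_i(1,\hat p)\cdot(y_i-\hat y_i)\ \ge\ \nabla u_i(\hat y_i)\cdot(y_i-\hat y_i)\ \ge\ u_i(y_i)-u_i(x_i)+\tfrac\alpha2|y_i-\hat y_i|^2.\tag{3.1}$$

**Lemma 2** (properties of the surplus). *Let $x$ and $x'$ be states with $u_i(x_i')\ge u_i(x_i)$ for $i\in T$, and let $\hat y,\hat p$ belong to $x$ and $T$.*

*(a) For $i\in T$, one has $|x_i-\hat y_i|\le C\sqrt{D_T(x)}$. Hence $|\hat p_j-\max_Tp_{ij}(x_i)|\le C\sqrt{D_T(x)}$.*

*(b) One has*
$$D_T(x')+c\sum_T[u_i(x_i')-u_i(x_i)]\ \le\ D_T(x)+(1,\hat p)\cdot\sum_T(x_i'-x_i).$$

*(c) If $T=N$, then $|x'-x|\le C\sqrt{D_N(x)}$. Moreover $D_N(x)=0$ if and only if $x$ is an equilibrium, and every core allocation is one.*

**Proof.** Divide (3.1) by $\lambda_i$ and sum over $T$. Taking $y=x$ makes the left side equal to $D_T(x)$, which gives (a). Taking for $y$ a maximizer for $x'$ makes it equal to $(1,\hat p)\cdot\sum_T(x_i'-x_i)+D_T(x)-D_T(x')$, which gives (b). When $T=N$, taking $y=x'$ makes it equal to $D_N(x)$, and with (a) this gives the estimate in (c).

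If $D_N(x)=0$, then $x=\hat y$ is an equilibrium. Conversely, if $x$ is an equilibrium, the argument for (3.1) applies with $x$ and $\bar p$ in place of $\hat y$ and $\hat p$. Evaluating at $y=\hat y$ and summing gives $-D_N(x)\ge0$. Finally, a positive surplus could be shared out to make everyone better off, which is impossible in the core. ∎

In particular, an equilibrium is the only state that all agents like at least as much as that equilibrium.

The next lemma says that a coalition which gains little during a round must have had little surplus at its start, whatever the outsiders do. It is an error bound of the kind that Luo and Tseng [13] use for descent methods. Write $w_T=\max_Tw_i$.

**Lemma 3** (surplus is bounded by realized gains). *Suppose all weights are at least $W$. Consider a round, as in (R1) and (R2), that starts at the state $x$. Let $G_T$ be the sum of the numbers $g_i$, $i\in T$, over its meetings, and let $h=\sqrt{w_TG_T}$.*

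*(a) At each meeting, the members of $T$ have $w_i|q_i|\le h$. Their thresholds move by at most $Ch$ during the round. For a universal good, any two members' thresholds differ by at most $Ch$ throughout the round.*

*(b) One has $D_T(x)\le Ch^2$.*

**Proof.** The first two claims in (a) follow from $w_iq_i^2\le g_i$ and $w_i\ge1$. For the third, the two members attend a common meeting at which both are free, so that both thresholds are then within $h$ of its price.

For (b), put $z_i=\hat y_i-x_i$. Concavity gives $z_{i0}+\sum_{j\ne0}p_{ij}(x_i)z_{ij}\ge0$. Since $\sum_Tz_{ij}=0$ for $j\neq0$, we get for any numbers $\pi_j$ that
$$D_T(x)\le\sum_{j\ne0}\sum_{i\in T}(p_{ij}(x_i)-\pi_j)z_{ij}.$$
For a universal good, let $\pi_j$ be the threshold of any member. Its terms are then at most $Ch|z|$.

For any other good, let $\pi_j$ be the price at the round's first meeting for $j$, which everyone attends. At a cost of $Ch|z|$, replace $p_{ij}(x_i)$ by its value $\tilde p_{ij}$ at that meeting. If $i$ is free there, then $|\tilde p_{ij}-\pi_j|\le h$. If $i$ is rationed, then $\tilde p_{ij}<\pi_j$ and $z_{ij}\ge-x_{ij}=q_i$, so $(\tilde p_{ij}-\pi_j)z_{ij}\le g_i$.

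Altogether, Lemma 2(a) gives $D_T(x)\le Ch\sqrt{D_T(x)}+h^2$, and (b) follows. ∎

Let $x^r$ be the state at the start of round $r=0,1,\dots$, and let $G_T^r$ be the gains in that round. Write $w_{\min}$ and $w_{\max}$ for the extreme weights.

**Theorem 1** (the outcome of trading). *Fix a regular calendar. When $w_{\min}\ge W$, the holdings converge to an equilibrium $\Phi(w)$ that depends continuously on $w$. Furthermore,*
$$|x^r-\Phi(w)|\le Ce^{-cr/w_{\max}},\qquad\sum_{\rm meetings}\ \sum_i|q_i|\le C\sqrt{w_{\max}/w_{\min}}.\tag{3.2}$$

**Proof.** Lemma 2(b) and (2.4) give $D_N(x^{r+1})+cG_N^r\le D_N(x^r)$. By Lemma 3(b), it follows that $D_N(x^r)\le s_0e^{-cr/w_{\max}}$.

By Lemma 2(c), all later states lie within $C\sqrt{D_N(x^r)}$ of $x^r$. So the states converge at the rate claimed. The limit has surplus at most $D_N(x^r)$ for every $r$ and is therefore an equilibrium. The convergence is locally uniform in $w$, and $x^r$ is continuous in $w$, so $\Phi$ is continuous.

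Group the rounds into blocks of $\lceil w_{\max}\rceil$. The gains in block $l$ total at most $Ce^{-cl}$, so $\sum q_i^2\le Ce^{-cl}/w_{\min}$ there. By Cauchy–Schwarz, the volume in the block is at most $Ce^{-cl/2}\sqrt{w_{\max}/w_{\min}}$. Summing over $l$ finishes the proof. ∎

## 4 Steering toward the core

Call $w$ *admissible* if $w_{\min}\ge W$ and $w_{\max}\le w_{\min}^2$. Every positive vector becomes admissible when multiplied by a large enough factor, so this places no restriction on the ratios of the weights.

**Theorem 2** (low-weight coalitions gain little from outsiders). *Fix a regular calendar and admissible weights. For a coalition $T\ne N$, let $w'=\min_{k\notin T}w_k$ and $\rho=w_T/w'$. Then there are nonnegative vectors $y_i$ within $\varepsilon_0/2$ of $Y_i$, for $i\in T$, such that*
$$\sum_Ty_i=\sum_Tx_i^0,\qquad u_i(y_i)\ge u_i(\Phi_i(w))-C\sqrt\rho\quad\text{for }i\in T.$$

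**Proof.** We may suppose $\rho$ is small, since otherwise $y_i=x_i^0$ will do with a larger $C$. Index the meetings by $\nu$. Let $\pi_\nu$ be the price, and let $Q_\nu$ be the net purchase of $T$, which is also the net sale of the outsiders. Utilities are bounded on the states, so the numbers $g_i$ have total at most $C$. With $h_r=\sqrt{w_TG_T^r}$ and $h_{-1}=0$, we obtain from (2.4) that
$$|Q_\nu|\le C/w',\qquad\sum_\nu Q_\nu^2\le C/w',\qquad\sum_rh_r^2\le Cw_T.\tag{4.1}$$

*Step 1: the coalition settles internally before it has traded much with outsiders.* Among the first $\lceil\sqrt{w_Tw'}\rceil$ rounds there is one, $r_0$, with $G_T^{r_0}\le C/\sqrt{w_Tw'}$. Lemma 3(b) and (4.1) give
$$D_T(x^{r_0})\le C\sqrt\rho,\qquad\Big|\sum_T(x_i^{r_0}-x_i^0)\Big|\le Cr_0/w'\le C\sqrt\rho.\tag{4.2}$$
Starting from $x^{r_0}$, restore the coalition's initial total of each good. Remove an excess by scaling down the members' holdings proportionally, and make up a deficit by giving it to any one member. This yields $y_i\ge0$ within $C\sqrt\rho\le\varepsilon_0/2$ of $x_i^{r_0}$, with $u_i(y_i)\ge u_i(x_i^{r_0})-C\sqrt\rho$.

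It remains to show that the members gain at most $C\sqrt\rho$ from round $r_0$ onward. The difficulty is that a price can jump upward when the coalition runs out of a good. The next step controls such jumps.

*Step 2: prices can fall only slowly.* Consider two successive meetings for a nonuniversal good $j$, with prices $\pi'$ and then $\pi$. Let $\eta$ be the largest change in any agent's threshold for $j$ from the one to the other. At the price $\pi'-\eta$, every agent's offer in the second meeting is at least the amount $q_i'$ that it bought in the first. For an agent who was free, this is clear from the second entry in (2.2). An agent who was rationed now holds none of $j$, so its offer is at least $0\ge q_i'$. The offers thus have a nonnegative sum, and $\pi\ge\pi'-\eta$.

For a meeting $\nu$ in a nonuniversal good, let $I_\nu=\max\{\pi-\pi',0\}$ be the price increase since the previous meeting for that good, with $I_\nu=\Pi$ if there was none. For universal goods let $I_\nu=0$. The numbers $\eta$ sum to at most a constant times the total volume. Prices stay in $(0,\Pi]$, so the total rise in a price exceeds its total fall by at most $\Pi$. By (3.2) and admissibility,
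$$\sum_\nu I_\nu\le C\sqrt{w_{\max}/w_{\min}}\le C\sqrt{w_T}.\tag{4.3}$$

*Step 3: outside trades take place near the coalition's own prices.* Let $\hat p$ belong to $x^r$ and $T$. We claim that each meeting $\nu$ of round $r$, for a good $j$, satisfies
$$Q_\nu(\hat p_j-\pi_\nu)\le|Q_\nu|\,\big[C(h_r+h_{r-1})+I_\nu\big].\tag{4.4}$$
Suppose $Q_\nu\neq0$, and let $p^T$ be the highest threshold for $j$ in $T$ at the time of the meeting. Lemmas 2(a) and 3 give $|\hat p_j-p^T|\le Ch_r$. There are three cases.

- The good is universal. Some member attends and is free, so $|\pi_\nu-p^T|\le Ch_r$ by Lemma 3(a).
- The good is not universal and $Q_\nu>0$. All members attend, and each has $p_{ij}-\pi_\nu\le w_iq_i\le h_r$. So $p^T-\pi_\nu\le h_r$.
- The good is not universal and $Q_\nu<0$. If this is the first meeting for $j$, then $\pi_\nu-\hat p_j\le\Pi=I_\nu$. Otherwise take a member $i$ who sells. It left the previous meeting for $j$ with a positive stock, so it was free there. That meeting lies in round $r$ or $r-1$, and Lemma 3(a) shows that its price is at most $p^T+C(h_r+h_{r-1})$. Hence $\pi_\nu\le p^T+C(h_r+h_{r-1})+I_\nu$.

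In each case (4.4) follows.

*Step 4: summation.* Payments between members cancel. Therefore $(1,\hat p)\cdot\sum_T(x_i^{r+1}-x_i^r)$ is the sum of the left sides of (4.4) over round $r$. Apply Lemma 2(b) to $x^r$ and $x^{r+1}$ and sum over $r\ge r_0$. By Cauchy–Schwarz and (4.1)–(4.3),
$$\begin{aligned}c\sum_T\big[u_i(\Phi_i(w))-u_i(x_i^{r_0})\big]&\le D_T(x^{r_0})+C\Big(\sum_\nu Q_\nu^2\Big)^{1/2}\Big(\sum_rh_r^2\Big)^{1/2}+\frac C{w'}\sum_\nu I_\nu\\&\le C\sqrt\rho+C\sqrt{w_T/w'}+C\sqrt{w_T}/w'\ \le\ C\sqrt\rho.\end{aligned}$$
Every term on the left is nonnegative, so each is at most $C\sqrt\rho$. ∎

The central result now follows from Brouwer's theorem.

**Theorem 3** (selection by weights). *Fix a regular calendar.*

*(a) If $x^*$ is in the strict core, there is $M>1$ such that, for every $\tau\ge\max\{W,M\}$, some $w\in[\tau,\tau M]^m$ has $\Phi(w)=x^*$.*

*(b) If $x^*$ is in the core, then for all $M>1$ and $\tau\ge\max\{W,M\}$, some $w\in[\tau,\tau M]^m$ has*
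$$|\Phi(w)-x^*|\le CM^{-1/(4m-4)}.$$

**Proof.** Let $x^*$ be in the core and put $u_i^*=u_i(x_i^*)$. All weights in the cube $[\tau,\tau M]^m$ are admissible. Map the cube into itself by sending $w_i$ to the point of $[\tau,\tau M]$ nearest to
$$w_i+u_i^*-u_i(\Phi_i(w)).$$
This map is continuous by Theorem 1, so it has a fixed point $w$. For $\bar x=\Phi(w)$ we have
$$u_i(\bar x_i)<u_i^*\ \Rightarrow\ w_i=\tau M,\qquad\quad u_i(\bar x_i)>u_i^*\ \Rightarrow\ w_i=\tau.\tag{4.5}$$

Suppose $\bar x\ne x^*$. Both are equilibria, so by Lemma 2(c) both cases in (4.5) occur. When the weights are listed in increasing order, two consecutive ones must then have a ratio of at least $M^{1/(m-1)}$. Let $T$ consist of the agents below that gap. It is nonempty and proper, and (4.5) gives
$$u_i(\bar x_i)\ge u_i^*\ \text{ for }i\in T,\qquad u_k(\bar x_k)\le u_k^*\ \text{ for }k\notin T.$$
Theorem 2 supplies $y_i$, $i\in T$, with $\sum_Ty_i=\sum_Tx_i^0$ and
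$$u_i(y_i)\ge u_i(\bar x_i)-\varepsilon\ge u_i^*-\varepsilon,\qquad\text{where }\varepsilon=CM^{-1/(2m-2)}.\tag{4.6}$$

For (a), the continuous function $\min_T[u_i(y_i)-u_i^*]$ is negative on the compact set $\{y\mid y_i\in K_i,\ \sum_Ty_i=\sum_Tx_i^0\}$. There are finitely many coalitions, so these functions have a common negative upper bound. For $M$ large, independently of $\tau$, this contradicts (4.6). Hence $\bar x=x^*$.

For (b), we may suppose $M$ is so large that $2m\varepsilon/a\le\varepsilon_0/2$, since smaller $M$ are covered by enlarging $C$. If some $i\in T$ had $u_i(\bar x_i)>u_i^*+\varepsilon+2mb\varepsilon/a$, it could give $2\varepsilon/a$ of money out of $y_i$ to each other member. The holdings would remain in the sets $K_k$, and all members would be strictly above their levels in $x^*$. This is impossible in the core. Thus $u_i(\bar x_i)\le u_i^*+C\varepsilon$ for all $i\in N$.

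Now use (3.1) for the coalition $N$ at $\bar x$, where $\hat y=\bar x$, with $y=x^*$. Dividing by $\lambda_i$ and summing gives $0\ge-C\varepsilon+c|x^*-\bar x|^2$, which is (b). ∎

Call a coalition $T$ *self-sufficient* for $x^*$ if $\sum_Tx_i^*=\sum_Tx_i^0$.

**Theorem 4** (execution of the Walras exchange). *Every Walras allocation, and every allocation in the strict core, is the limit of a finite or infinite sequence of full sales starting from the initial holdings. Every core allocation can be approximated arbitrarily well by such limits. A Walras allocation for which no proper coalition is self-sufficient lies in the strict core.*

**Proof.** A regular calendar exists: let all agents meet for the goods $1,\dots,n$ in rotation. The claims about the core and the strict core then follow from Theorem 3 and Lemma 1. The states passed through within meetings converge to the same limit, by Lemma 2(c).

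Let $x^*$ be a Walras allocation with prices $p$. By strict concavity, $x_i^*$ is the only maximizer in the budget set. So if $u_i(y_i)\ge u_i(x_i^*)$, then either $y_i=x_i^*$ or $(1,p)\cdot y_i>(1,p)\cdot x_i^0$. In the first case the budget holds with equality. Summing over $T$ shows that a coalition can secure the levels $u_i(x_i^*)$ only through $y_i=x_i^*$, and hence only if it is self-sufficient. Therefore $x^*$ is in the core, and it is in the strict core when no proper coalition is self-sufficient.

In general, removing a self-sufficient subset from a self-sufficient set leaves a self-sufficient set. So $N$ can be partitioned into minimal self-sufficient groups. A group of one agent has nothing to do.

Treat any larger group as an economy of its own, deleting the goods that none of its members holds. Those goods are inessential to the members and absent from their holdings in $x^*$, so the utility assumptions persist. Some nonmonetary good remains, since otherwise the budgets would make each member self-sufficient. The restriction of $x^*$ is a Walras allocation of this economy, and by minimality it lies in the strict core. It is therefore a limit of full sales within the group. Interleaving the groups' sequences completes the proof. ∎

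**Remark about scope.** Theorem 4 concerns limits, and it makes no claim that finitely many sales suffice. The sales follow the price and quantity rule of [7], but not that paper's timetable for lowering premiums. Their prices vary along the way, which Example 2 shows to be unavoidable. The question in [17] about bartering bundles at fixed prices is a different one and is not settled here. The weights in Theorem 3 depend on the target, and we don't claim that they are strategically optimal for the agents.

## 5 Random meetings and adaptive weights

The weights in Theorem 3 may also depend on the calendar. When all goods are essential and lots are small, a single choice serves for meetings that occur by chance. Multiplying all weights by $\tau$ in (2.3) leaves the price unchanged and divides the quantity by $\tau$.

**Theorem 5** (random pairwise matching). *Suppose all goods are essential to all agents, and let $x^*$ be in the strict core. There is a positive vector $w$ with the following property. Let the meetings be drawn independently and uniformly from all combinations of a pair of agents and a nonmonetary good, and let the weights be $\tau w$. For large $\tau$, the holdings converge almost surely to an equilibrium. That equilibrium converges to $x^*$ in probability as $\tau\to\infty$.*

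*The same $w$, assigned by type, leads in this sense to the replicated allocation in every replica of the economy.*

**Proof.** Let $E$ be the number of combinations. Almost surely, infinitely many disjoint blocks of $E$ consecutive draws contain them all. The gains in these blocks tend to $0$. By Lemma 3(b), so does the surplus $D_N$ at their starting states. Lemma 2 then gives convergence to an equilibrium, for any weights that are at least $W$.

The rest is the differential equation method of stochastic approximation [11]. Take $M$ from Theorem 3(a) for the calendar that cycles through the $E$ combinations. For large $\tau$ there are $w^\tau\in[1,M]^m$ with $\Phi(\tau w^\tau)=x^*$. Let $w$ be the limit of $w^\tau$ along some sequence $\tau\to\infty$.

With weights $\tau v$, where $v\in[1,M]^m$, a meeting $e$ acts by $x\mapsto x+\tau^{-1}F_e(x,v)$. By (2.3), $F_e$ is bounded and Lipschitz in $(x,v)$. Extend it to all $x$ by projecting onto the convex set of states. Let $F$ be the average of the maps $F_e$, and let $z$ solve $\dot z=F(z,w)$, $z(0)=x^0$.

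For any calendar $(e_\nu)$, let $x(\nu)$ be the state after $\nu$ meetings. The discrete Gronwall inequality gives, with $C_t$ independent of $\tau$,
$$\max_{\nu\le\tau t}|x(\nu)-z(\nu/\tau)|\le C_t\big(|v-w|+\tau^{-1}+\Delta\big),\tag{5.1}$$
where
$$\Delta=\max_{\nu\le\tau t}\ \tau^{-1}\Big|\sum_{\mu<\nu}(F_{e_\mu}-F)(z(\mu/\tau),w)\Big|.$$

For the cyclic calendar, $\Delta=O(1/\tau)$. Take $v=w^\tau$, use (3.2), and pass to the limit along the sequence. We find that $z(t)$ is a state and that $|z(t)-x^*|\le Ce^{-ct/(EM)}$.

For the random calendar, take $v=w$. The summands in $\Delta$ are independent, bounded and of mean zero, so $\Delta\to0$ in probability by Kolmogorov's inequality.

Given $\varepsilon>0$, compactness and Lemma 2(c) provide $\delta>0$ with this property: if a state is within $\delta$ of $x^*$, every state that all agents like at least as much is within $\varepsilon$ of $x^*$. Choose $t$ with $|z(t)-x^*|<\delta/2$. By (5.1), with probability tending to $1$ the process comes within $\delta$ of $x^*$. It then ends within $\varepsilon$ of $x^*$.

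In a replica, agents of the same type with the same holdings don't trade. The replicated path $z$ therefore solves the replica's averaged equation, up to a constant change of time scale. Its limit is an equilibrium of the replica, so the last two paragraphs apply unchanged. ∎

Can the weights be adjusted by agents who don't know the target? Return to the general model, and suppose the market reopens each day from the holdings $x^0$ with the same regular calendar. At the closing prices $\bar p$, agent $i$ can compute its *windfall*
$$\omega_i=(1,\bar p)\cdot(\Phi_i(w)-x_i^0).$$
The day's outcome satisfies the Walrasian budgets at these prices exactly when all windfalls vanish. Let $\Omega_i(d)$ be the sum of agent $i$'s windfalls over the first $d$ days. In the following rule, agents who have been losing bargain harder.

**Theorem 6** (Walrasian budgets on average). *Let the weights on day $d+1$ be $w_i=\tau_d\,e^{-\Omega_i(d)}$, where $\tau_d$ is any common factor that makes them admissible. Then each agent's average windfall satisfies $|\Omega_i(d)|/d\le C/\sqrt d$ for $d\geq1$.*

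**Proof.** Windfalls are bounded and sum to $0$. Apply (3.1) for $N$ at $\Phi(w)$ to the vectors $y_i$ of Theorem 2, divide by $\lambda_i$, and sum over $T$. This gives $\sum_T\omega_i\le C\sqrt\rho$.

On day $d+1$, number the agents so that $\Omega_1\ge\dots\ge\Omega_m$, and put $\gamma_l=\Omega_l-\Omega_{l+1}$. The coalition $\{1,\dots,l\}$ has $\rho=e^{-\gamma_l}$. Summation by parts gives
$$\Omega\cdot\omega=\sum_{l<m}\gamma_l\sum_{i\le l}\omega_i\le C\sum_{l<m}\gamma_le^{-\gamma_l/2}\le C.$$
As in Blackwell's approachability argument [2], it follows that $|\Omega(d+1)|^2\le|\Omega(d)|^2+C$. Hence $|\Omega(d)|^2\le Cd$. ∎

In some economies, such as Example 1 below, all equilibria have the same prices and nonmonetary holdings as a Walras allocation. The windfall is then the excess of an agent's final money over its Walrasian money, so the average outcome converges to that allocation. In general, Theorem 6 asserts only that budgets balance on average.

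## 6 Examples

Both examples have money as the only essential good and use
$$\varphi(t)=\log t+\tfrac12t^2-t+\tfrac32\ \text{ for }0<t\le1,\qquad\varphi(t)=t\ \text{ for }t\ge1.$$
This function is concave, increasing and twice continuously differentiable, and it tends to $-\infty$ at $0$. The utility functions below therefore meet our assumptions. We work with them as given, without the exponential rescaling.

**Example 1** (the strict core can be all that is reachable). *There are $m=n+1$ agents, with*
$$u_i(x_i)=\varphi(x_{i0})+\sum_{j=1}^na_{ij}\log(1+x_{ij}),$$
*where $a_{ij}=1$ if $i=j$ or $i=m$, and $a_{ij}=1/4$ otherwise. Everyone starts with $1+2n$ of money. Agent $m$ starts with $2$ units of each other good, and the other agents with none. Then the equilibria that are limits of beneficial sales form exactly the strict core.*

Holdings that lie within the total supply and are as good as the initial ones contain more than $1$ unit of money. So utility is transferable, and $p_{ij}=a_{ij}/(1+x_{ij})$. The thresholds of agents $j$ and $m$ for good $j$ are at least $1/3$, while all others are at most $1/4$.

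At any equilibrium, agents $j$ and $m$ therefore hold one unit each of good $j$, which creates a surplus $\sigma=\log(4/3)$. Let $\gamma_j$ be the utility gain of agent $j\le n$. The equilibria correspond to the points of the simplex $\gamma\ge0$, $\sum_j\gamma_j\le n\sigma$.

A coalition without agent $m$ can gain nothing. One made up of $m$ and $l$ other agents can gain a total of $l\sigma$. It follows that the core is the cube $[0,\sigma]^n$ and the strict core is $(0,\sigma)^n$.

A beneficial sale needs a buyer whose threshold exceeds the seller's. By induction, good $j$ only ever passes between agents $m$ and $j$, and agent $j$ trades in no other good. If the holdings converge to an equilibrium, these sales give the two agents a total gain of $\sigma$, with a positive part for each. Hence $0<\gamma_j<\sigma$ for all $j$. Theorem 4 gives the converse.

The reachable equilibria thus fill only the fraction $n!/n^n$ of the simplex of individually rational Pareto optima.

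**Example 2** (the sales can't be confined to the Walrasian prices). *There are two agents and two nonmonetary goods, with*
$$u_1(x_1)=\varphi(x_{10})+2x_{11}+4\log(1+x_{11}+2x_{12})+2\log(1+x_{12}).$$
*The function $u_2$ is the same with goods $1$ and $2$ interchanged. The initial holdings are $x_1^0=(20,2,0)$ and $x_2^0=(20,0,2)$.*

At the holdings $(20,1,1)$, both agents have the thresholds $(3,3)$. These holdings meet the budgets at $p=(3,3)$, so they form a Walras allocation. Initially, however, each agent's threshold for the only good it can sell is $10/3$. Not even a first sale is acceptable at the Walrasian prices.

Neither agent is self-sufficient, so Theorems 3 and 4 show that this allocation is nonetheless the outcome of trading under suitable weights. The first sales must be made above the Walrasian prices, and by the end the departures from those prices have canceled in each agent's budget.
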